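# A short derivation of the slow-learning dynamics of two reinforcement learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Two agents with finitely many actions and nonnegative rewards move in turn, and each reinforces its responses by the linear rule of Cross. Gutjahr showed that, for nonzero starting probabilities, the slow-learning counterpart of this process obeys a system of replicator-type differential equations. We give a short proof of this theorem from two identities. It needs neither the two auxiliary Markov chains of the original proof nor the convergence theorem for ergodic chains, and it requires only one positive column in the second agent's initial memory matrix. On the same assumption, the same identities show that the actual learning process with small rate $\lambda$ follows the differential equations on each bounded time interval, with a root mean square error of order $\sqrt{\lambda}$.

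**Key words:** Alternating moves, averaging, Cross learning, reinforcement learning, replicator dynamics

## 1 Introduction

The connection between reinforcement learning and differential equations is well established for iterated games. Börgers and Sarin [3] proved that the learning rule of Cross [5] leads to the replicator dynamics when the learning rate tends to zero. Gutjahr [6] considered alternating moves, where each action is a response to the preceding one. His main result ([6], Proposition 3.1) gives a replicator equation for each stimulus, weighted by the steady-state probability of that stimulus. Related equations for stochastic games have been studied by Hennes, Tuyls and Rauterberg [7] and by Barfuss, Donges and Kurths [1].

The proof in [6] forms a Markov chain on pairs of actions and applies the convergence theorem for irreducible aperiodic chains. It then expands the increments of one agent into sums of products of indicator functions and takes expectations. For the other agent, a second chain on pairs is introduced, and finally both pair distributions are reduced to their marginals. The result concerns a *counterpart process*, defined by four approximation steps. Whether the trajectories of the learning process converge to it is left open there.

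Convergence questions of this kind belong to stochastic approximation with Markov noise. The general theory uses the Poisson equation (Benveniste, Métivier and Priouret [2]) or limits of occupation measures (Borkar [4]). Closest to the present setting is the work of Kerzreho [8] on a broad class of learners in Markov games. He enlarges the state space, divides time into blocks, and couples the process to a frozen chain in each block, arriving at an error of order $\lambda^{1/5}$.

Our proof of Gutjahr's theorem rests on two observations.

*1. The update is linear in a table of rewards.* One formula describes all updates of both agents. To average it, we only have to insert the expected table, whose entries are products of three factors. No chain on pairs and no indicator expansion is needed.

*2. The steady state is a geometric series.* Subtracting a constant from one column of the product of the two memory matrices gives existence, uniqueness, attraction and smoothness of the steady state in a single formula.

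The second device is classical. It is the splitting behind Doeblin's theorem (see [10], Chapter 2), and a similar reduction is used for computing stationary vectors by Nesterov and Nemirovski [9]. Our contribution is the resulting short proof, together with the observation that the same two identities can be applied to the actions actually played, which yields convergence of the trajectories.

Section 2 recalls the model. Section 3 states Gutjahr's theorem under a weaker hypothesis. Section 4, which is not needed for that theorem, treats the trajectories, and Section 5 concludes. The proofs are collected in the Appendix.

## 2 The Model and its Linear Form

### 2.1 Formal Description

We use the model and notation of [6]. Agent 1 has actions $i\in\{1,\dots,N_1\}$, and agent 2 has actions $j\in\{1,\dots,N_2\}$. They play $i_0,j_0,i_1,j_1,\dots$, where $i_n$ and $j_n$ form round $n$. Their *memory matrices* $X_n=(x_n(j,i))$ and $Y_n=(y_n(i,j))$ are stochastic, i.e., nonnegative with row sums 1. The initial matrices are given. Conditionally on all earlier moves, $i_n$ has distribution $x_n(j_{n-1},\cdot)$ and $j_n$ has distribution $y_n(i_n,\cdot)$. The first action $i_0$ is drawn from a uniformly chosen row of $X_0$.

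For its response $i_n$ to the stimulus $j_{n-1}$, agent 1 receives the reward $a(j_{n-1},i_n,j_n)$. For its response $j_n$ to the stimulus $i_n$, agent 2 receives $b(i_n,j_n,i_{n+1})$. All rewards are nonnegative, and we fix an upper bound $R\ge1$ for them.

An agent that receives reward $r$ for answering $u$ by $v$ multiplies row $u$ of its memory matrix by $1-\lambda r$, and then adds $\lambda r$ to entry $(u,v)$. This turns $X_n$ into $X_{n+1}$ and $Y_n$ into $Y_{n+1}$. The *learning rate* $\lambda>0$ is so small that $\lambda r<1$ for every reward $r$. The first action is not reinforced, so $X_1=X_0$.

### 2.2 Reward Tables

Let $G_n$ be the $N_2\times N_1$ matrix with $a(j_{n-1},i_n,j_n)$ in position $(j_{n-1},i_n)$ and zeros elsewhere, and put $G_0=0$. Let $H_n$ be the $N_1\times N_2$ matrix with $b(i_n,j_n,i_{n+1})$ in position $(i_n,j_n)$ and zeros elsewhere. Then the reinforcement rule reads

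$$X_{n+1}-X_n=\lambda\,\Phi(X_n,G_n),\qquad Y_{n+1}-Y_n=\lambda\,\Phi(Y_n,H_n), \tag{1}$$

where

$$\Phi(P,G)(u,v)=G(u,v)-P(u,v)\sum_m G(u,m).$$

The map $\Phi$ is linear in its second argument.

We write $Z=(X,Y)$ for a pair of memory matrices. The expected rewards for a given stimulus and response are

$$\alpha(j,i)=\sum_{j'}y(i,j')\,a(j,i,j'),\qquad \beta(i,j)=\sum_{i'}x(j,i')\,b(i,j,i'). \tag{2}$$

Vectors are row vectors, and $|\cdot|$ denotes the largest absolute value of an entry.

## 3 Slow Learning: The Differential Equations

Let a round take $\lambda$ time units, and group the rounds into periods of $M$ rounds, each of duration $\epsilon=M\lambda$. The *counterpart process* of [6] is defined by the following steps.

1. The memory matrices are held fixed during a period. The $M$ increments of each matrix are added at its end.
2. Within the period, the sequence of moves is taken to be in the steady state belonging to the fixed matrices.
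3. The sum of the increments is replaced by its expectation.
4. The duration $\epsilon$ tends to zero.

A *steady state* of $(X,Y)$ is given by probability vectors $\pi$ and $\rho$ on the actions of agents 1 and 2, respectively, such that

$$\pi=\rho X,\qquad \rho=\pi Y. \tag{3}$$

In [6], all entries of $X_0$ and $Y_0$ are assumed to be positive. We need only the following condition:

**(P)** Agent 2 has an action $j^*$ with $y_0(i,j^*)>0$ for all $i$.

For $0<\delta\le1$, let $\mathcal K_\delta$ be the compact convex set of pairs of memory matrices with $y(i,j^*)\ge\delta$ for all $i$. Let $\mathcal K$ be the union of these sets.

**Proposition 3.1** (Gutjahr [6], for nonzero starting probabilities)**.** Assume (P). Each $Z\in\mathcal K$ has a unique steady state $(\pi,\rho)$, and with $Z$ held fixed it is approached from every initial distribution. The counterpart process is well defined for all $t\ge0$. It is the unique solution in $\mathcal K$, with initial value $Z_0$, of the system

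$$\dot x(j,i)=\rho(j)\,x(j,i)\Big[\alpha(j,i)-\sum_{m=1}^{N_1}x(j,m)\,\alpha(j,m)\Big], \tag{4}$$

$$\dot y(i,j)=\pi(i)\,y(i,j)\Big[\beta(i,j)-\sum_{m=1}^{N_2}y(i,m)\,\beta(i,m)\Big], \tag{5}$$

where $1\le i\le N_1$ and $1\le j\le N_2$. (The proof is in the Appendix.)

We abbreviate (4)–(5) as $\dot Z=F(Z)$.

**Remark.** Parts (i) and (ii) of the proof replace the entire argument of [6]. Part (iii) checks that the limit in step 4 exists, which is taken for granted there.

**Example 3.1** (Prisoner's dilemma). Condition (P) admits an agent 1 that plays exact Tit-for-Tat, a case excluded by the hypothesis of [6]. Let action 1 be cooperation and action 2 defection, let $X_0$ be the identity matrix, and let $Y_0$ be positive. Then $X$ never changes. The rewards of Example 2.2 in [6] give $\beta(1,1)=8$, $\beta(1,2)=6$, $\beta(2,1)=4$ and $\beta(2,2)=2$. Hence

$$\dot y(i,1)=2\pi(i)\,y(i,1)\,(1-y(i,1)),\qquad \pi(1)=\frac{y(2,1)}{y(2,1)+1-y(1,1)}.$$

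Both probabilities $y(i,1)$ are nondecreasing, and therefore so is $\pi(1)>0$. It follows that $y(1,1)\to1$ and $\pi(1)\to1$. The counterpart process tends to mutual cooperation from every positive $Y_0$.

## 4 Slow Learning: Convergence of Trajectories

We now return to the process of Subsection 2.1, without any of the four approximation steps.

**Proposition 4.1.** Assume (P), and let $Z(t)$ be the solution in Proposition 3.1. For each $T>0$ there is a constant $C$, independent of $\lambda$, such that

$$E\Big[\max_{0\le n\le T/\lambda}|Z_n-Z(n\lambda)|^2\Big]\le C\lambda\qquad\text{for } 0<\lambda\le\frac1{2R}. \tag{6}$$

(The proof is in the Appendix.)

The reason is that each response is also the next stimulus. The observed actions therefore satisfy the balance equations (3) on average, up to a martingale and a boundary term, and the formula that solves the exact equations also solves the approximate ones.

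**Remark.** Estimates of this type are familiar from the general theory [2]. The matrix $(I-D)^{-1}$ in the Appendix plays the role of the solution operator of the Poisson equation, and the combination of summation by parts with a martingale inequality is taken from that method. Identifying frequencies through balance equations is the idea of the occupation measure method [4]. What the proof below offers is a direct route for this model, without an enlarged chain, blocks, coupling or passage to subsequences.

**Example 4.1.** The order in (6) cannot be improved in general. Let $N_1=2$, $N_2=1$ and $x_0(1,1)=\frac12$, and let all rewards be 1. Then $F=0$. For $n\ge1$, the probability $p_n=x_n(1,1)$ has an increment with conditional mean 0 and conditional variance $\lambda^2p_n(1-p_n)$. Thus $E[p_n(1-p_n)]$ is multiplied by $1-\lambda^2$ in each round, and

$$E\big[(p_n-\tfrac12)^2\big]=\tfrac14\big(1-(1-\lambda^2)^{n-1}\big).$$

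For $n=\lfloor T/\lambda\rfloor$, this is asymptotic to $T\lambda/4$ as $\lambda\to0$.

## 5 Conclusions

The slow-learning equations of two alternating Cross learners follow from the linearity of the update and from one geometric series. A single positive column in the initial memory matrix of agent 2 is sufficient, and the same calculation controls the actual trajectories on bounded time intervals.

The constant in (6) depends on $T$, so the estimate says nothing about $n\to\infty$ at a fixed learning rate. As pointed out in [6], the long-run behavior of the two processes can differ. Initial matrices with several steady states are also outside the scope of our results.

## APPENDIX

**Proof of Proposition 3.1.**

*(i) The steady state.* Fix $Z\in\mathcal K_\delta$. The actions of agent 2 have transition matrix $XY$, whose entries in column $j^*$ are at least $\delta$. Subtract $\delta$ from this column. The resulting matrix $D$ is nonnegative with row sums $1-\delta$. With $e$ the $j^*$th unit vector, every probability vector $z$ satisfies

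$$zXY=zD+\delta e. \tag{7}$$

Iteration gives

$$z(XY)^n=zD^n+\delta e\,(I+D+\dots+D^{n-1})\;\longrightarrow\;\rho:=\delta e\,(I-D)^{-1}. \tag{8}$$

The limit does not depend on $z$, so it is the unique probability vector with $\rho=\rho XY$. Hence $(\rho X,\rho)$ is the unique solution of (3), and it is approached from every initial distribution.

*(ii) The increment.* In the steady state, three successive moves $j,i,j'$ have probability $\rho(j)x(j,i)y(i,j')$, and three successive moves $i,j,i'$ have probability $\pi(i)y(i,j)x(j,i')$. By (2), the expected reward tables are

$$\bar G(j,i)=\rho(j)\,x(j,i)\,\alpha(j,i),\qquad \bar H(i,j)=\pi(i)\,y(i,j)\,\beta(i,j). \tag{9}$$

By (1) and linearity, a period of duration $\epsilon$ therefore changes $Z$ by

$$M\lambda\,\big(\Phi(X,\bar G),\Phi(Y,\bar H)\big)=\epsilon F(Z). \tag{10}$$

Thus steps 1–3 are exactly Euler's method for (4)–(5).

*(iii) The limit.* Fix $T$, and let $\epsilon R\le\frac12$. The rows of $F(Z)$ sum to zero, and $F(Z)\ge-RZ$ entrywise. So a step (10) preserves stochasticity, and each entry retains at least the fraction $1-\epsilon R\ge\exp(-2\epsilon R)$ of its value. On $[0,T]$, the Euler polygons therefore stay in $\mathcal K_\delta$, where

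$$\delta=\exp(-2RT-1)\,\min_i y_0(i,j^*). \tag{11}$$

By (8), $F$ is rational with nonvanishing denominator $\det(I-D)$ on this compact convex set, so it is Lipschitz there. Euler polygons that stay in a compact set on which the field is Lipschitz converge uniformly to the unique solution in that set. Finally, any two solutions in $\mathcal K$ lie in a common $\mathcal K_{\delta'}$ on $[0,T]$ by continuity, so uniqueness holds in $\mathcal K$ as well. □

**Proof of Proposition 4.1.** In each update, every entry retains at least the fraction $1-\lambda R$ of its value. With $\delta$ from (11), we therefore have $Z_n\in\mathcal K_\delta$ for all $n\le T/\lambda+1$, on every path. Also $|Z_{n+1}-Z_n|\le\lambda R$. The functions $D$, $(I-D)^{-1}$, $\rho$, $\pi$, $\alpha$ and $\beta$ of $Z$ are Lipschitz on $\mathcal K_\delta$, for the same reason as $F$. A subscript $n$ denotes their values at $Z_n$. All bounds below are uniform in $\lambda$.

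For random sequences, write $u_n\approx v_n$ if the sums

$$S_m=\lambda\sum_{n=1}^m(u_n-v_n)$$

satisfy $E\big[\max_{m\le T/\lambda}|S_m|^2\big]=O(\lambda)$. This relation is transitive and compatible with addition. It obeys three rules.

**(A)** If $u_n$ is bounded, then $u_n\approx u_{n-1}$, since the sum telescopes. If $u_n-v_n=O(\lambda)$ uniformly, then $u_n\approx v_n$.

**(B)** If $u_n-v_n$ is a bounded martingale difference sequence, then $u_n\approx v_n$. Indeed, for each component and $k=\lfloor T/\lambda\rfloor$, Doob's inequality gives $E[\max_{m\le k}S_m^2]\le4E[S_k^2]=O(\lambda^2k)$.

**(C)** If $u_n\approx v_n$, and $g_n=g(Z_n)$ for a scalar or matrix function $g$ that is Lipschitz on $\mathcal K_\delta$, then $u_ng_n\approx v_ng_n$. Indeed,

$$\lambda\sum_{n=1}^m(u_n-v_n)g_n=S_mg_m-\sum_{n=1}^{m-1}S_n(g_{n+1}-g_n).$$

Since $g_{n+1}-g_n=O(\lambda)$, the right side is bounded by a constant times $\max_{n\le m}|S_n|$. This holds on every path, so it does not matter at which move $g_n$ becomes known.

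Let $U_n$ and $V_n$ be the unit vectors indicating $i_n$ and $j_n$. Conditioning each move on all earlier moves, we obtain $U_n\approx V_{n-1}X_n$ and $V_n\approx U_nY_n$ from (B). By (A), (C) and (7),

$$V_{n-1}\approx V_n\approx U_nY_n\approx V_{n-1}X_nY_n=V_{n-1}D_n+\delta e.$$

Hence $V_{n-1}(I-D_n)\approx\delta e$. Multiplying by $(I-D_n)^{-1}$ and then by $X_n$, as (C) permits, we find

$$V_{n-1}\approx\rho_n,\qquad U_n\approx\pi_n. \tag{12}$$

In the reward tables, we now remove the last two moves one at a time by (B) and (C), and the first by (12) and (C):

$$\begin{aligned}
G_n(j,i)&=V_{n-1}(j)\,U_n(i)\,a(j,i,j_n)\approx V_{n-1}(j)\,U_n(i)\,\alpha_n(j,i)\\
&\approx V_{n-1}(j)\,x_n(j,i)\,\alpha_n(j,i)\approx\rho_n(j)\,x_n(j,i)\,\alpha_n(j,i),\\[4pt]
H_n(i,j)&=U_n(i)\,V_n(j)\,b(i,j,i_{n+1})\approx U_n(i)\,V_n(j)\,\beta_{n+1}(i,j)\\
&\approx U_n(i)\,y_n(i,j)\,\beta_n(i,j)\approx\pi_n(i)\,y_n(i,j)\,\beta_n(i,j).
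\end{aligned}$$

Here (A) was used to replace $\beta_{n+1}$ by $\beta_n$. The right sides are the tables (9) at $Z_n$. Since $\Phi(P,G)$ is linear in $G$ with coefficients affine in $P$, (1) and (C) yield

$$(Z_{n+1}-Z_n)/\lambda\approx F(Z_n).$$

Round 0 contributes only $O(\lambda)$. Hence

$$Z_m=Z_0+\lambda\sum_{n=0}^{m-1}F(Z_n)+W_m,\qquad E\Big[\max_{m\le T/\lambda}|W_m|^2\Big]=O(\lambda).$$

The sequence $Z(m\lambda)$ satisfies the same equation with a remainder $O(\lambda)$, because $F(Z(t))$ is Lipschitz in $t$. Let $L$ be a Lipschitz constant of $F$ on $\mathcal K_\delta$, and put $d_m=|Z_m-Z(m\lambda)|$. Subtraction gives

$$d_m\le W+\lambda L\sum_{n<m}d_n\qquad(m\le T/\lambda),$$

where $W=\max_{m\le T/\lambda}|W_m|+O(\lambda)$. By induction, $d_m\le(1+\lambda L)^mW\le\exp(LT)\,W$. Since $E[W^2]=O(\lambda)$, this proves (6). □
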